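\documentclass[journal]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Eb}{\mathsf{E}_{\xi,\gamma}}

\begin{document}
\allowdisplaybreaks

\title{The Energy Cost of Timing Jitter\\ in Crystal-Free Radios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the energy needed to send a bit through white Gaussian noise when the transmitter has an inaccurate clock. The clock has an unknown bounded drift, and a worst-case jitter that stretches time by a varying factor between $1$ and $\xi$. We show that for every $\xi>1$ the minimum energy per bit stays bounded away from the Shannon limit of $-1.59$ dB, uniformly over all positive rates. For small jitter and sufficiently small positive rate, the excess is of order $(\xi-1)^{2/5}$, with upper and lower bounds that match up to absolute constants and do not depend on the drift. The converse holds for arbitrary waveforms under a mild peak constraint, and for all frame lengths subexponential in the number of bits. The optimal order is attained by multi-pulse position modulation with weak pulses and no pilots. With exponentially long frames the Shannon limit can again be approached, so the minimum energy per bit is discontinuous at rate zero.
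\end{abstract}

\section{Introduction}

A radio that fits on a single chip has no room for a battery or a quartz crystal. It must run on very little energy, and it must keep time with a free-running oscillator. These two restrictions interact, because whatever the receiver learns about the transmitter's clock is paid for with transmitted energy. It is natural to ask how much of this expense can be removed by coding, and how much is unavoidable.

Shaviv, \"Ozg\"ur and Arbabian~\cite{soa} proposed a model for such radios. It combines the bounded \emph{timing jitter} of Yeung, Cai, Ho and Wagner~\cite{yeung} with a \emph{clock drift} that is constant over a frame. For multi-pulse position modulation (PPM) they found optimal zero-error codes in several cases, and showed that drift alone can be handled almost for free. Their channel has no additive noise, so energy enters only through the number of pulses. In this paper we keep their clock, add thermal noise, and ask for the minimum energy per bit.

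With a common clock the answer is $N_0\ln2$, or $-1.59$ dB, and it is approached as the rate decreases to zero~\cite{verdu90}. This limit is remarkably robust. Unknown fading and unknown path delays defeat particular modulations, but sufficiently peaky signals recover it~\cite{tt,verdu02}. An unknown arrival time costs nothing unless the uncertainty is exponential in the number of bits~\cite{ctt}. The work closest to ours is that of Huang, Niesen and Gupta~\cite{hng}, who model clock errors by independent duplications and deletions of symbols. They show that the limit, measured in received energy, survives even when the mean clock rate is unknown. Their codes use one burst per message, and have vanishing rate.

We show that under the jitter of~\cite{yeung,soa} the Shannon limit is lost at every positive rate. If the clock period can vary by a small fraction $h$, then as the rate decreases to zero the minimum energy per bit tends to
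\begin{equation}
\big(1+\Theta(h^{2/5})\big)N_0\ln2,
\label{eq:headline}
\end{equation}
for any bounded drift. Thus drift is free, while the cost of jitter is of much larger order than the jitter itself. The lower bound needs only a mild peak constraint on the waveforms. We determine the exponent in~\eqref{eq:headline}, but not the constant in front of it.

The exponent has a simple heuristic explanation. A signal with energy $P$ per bin loses a fraction of order $P$ to the concavity of $\ln(1+P)$. A receiver that follows the clock to within $\alpha$ bins loses a fraction $\alpha^2$ to mismatch. It must also learn $h/\alpha$ nats per bin about the clock, which is a fraction $h/(\alpha P)$ of all that it learns. The three losses balance at $\alpha=h^{1/5}$ and $P=h^{2/5}$.

The main task is to prove that no other signal does better. A codeword may consist of bursts within bursts, at times and scales that depend on the message, and signals of this kind are what restore the Shannon limit under fading. We prove a dichotomy that holds for each waveform separately. Either jitter spreads it over many distinguishable versions, or its energy lies in a subspace that is small and cheap to describe. In both cases its decoding region must be too large for the code to reach the Shannon limit.

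\section{Channel Model}

Time is measured in bins, and $\|\cdot\|$ is the $L^2$ norm. In a frame of $M$ bins, the transmitter sends a real waveform $x$ that vanishes outside $[0,M]$ and satisfies
\begin{equation}
\|x\|^2\le E,\qquad \sup_t x(t)^2\le 2E.
\label{eq:constraints}
\end{equation}
The peak constraint allows the energy of the entire frame to be spent in half a bin. It holds for every signal $\sum_j a_jp(t-j)$ of energy at most $E$, where
\[
p(t)=\sqrt2\sin(\pi t),\qquad 0\le t\le1,
\]
is a unit-energy pulse. No bandwidth constraint is imposed.

\paragraph*{Clock drift} The clock period is multiplied by an unknown constant $T\in[1,\gamma]$, where $\gamma<\infty$.

\paragraph*{Timing jitter} It is further multiplied by an unknown measurable function $r(u)\in[1,\xi]$. What is sent at time $t$ arrives at time
\[
\phi(t)=T\int_0^t r(u)\,du.
\]
We call $\phi$ a \emph{clock}, and write $h=\xi-1$. These are the clocks of~\cite{soa}, normalized so that the shortest period is one.

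\paragraph*{Noise} The receiver observes
\[
Y=s+W,\qquad s=x\circ\phi^{-1},
\]
where $W$ is white Gaussian noise of two-sided spectral density $N_0/2=1$. Note that $\|s\|\ge\|x\|$. The clock never removes energy, so any loss is due to uncertainty alone.

An $(N,M,E,\epsilon)$ \emph{code} consists of $N$ waveforms satisfying~\eqref{eq:constraints}, and a decoder whose error probability is at most $\epsilon$ for every message and every clock. For $R>0$, the \emph{minimum energy per bit} $\Eb(R)$ is the infimum of
\[
\limsup\frac{E}{N_0\log_2N}
\]
over sequences of codes with $N\to\infty$, $\epsilon\to0$ and $\liminf(\log_2N)/M\ge R$.

We write $P_s$ for the law of $s+W$, so that
\[
G_s:=\frac{dP_s}{dP_0}=\exp\big(\langle s,Y\rangle-\tfrac12\|s\|^2\big).
\]
The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

\section{Minimum Energy per Bit}

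Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\delta_0>0$ such that for all $1\le\gamma<\infty$, $\xi=1+h\ge1$ and $R>0$,
\begin{equation}
\Eb(R)\ge\big(1+c\min\{h,1\}^{2/5}\big)\ln2.
\label{eq:lower}
\end{equation}
If $h^{2/5}+R\le\delta_0$, then also
\begin{equation}
\Eb(R)\le\big(1+C(h^{2/5}+R)\big)\ln2.
\label{eq:upper}
\end{equation}
\end{theorem}

We prove~\eqref{eq:upper} in Section~\ref{sec:ach} and~\eqref{eq:lower} in Section~\ref{sec:conv}. Section~\ref{sec:long} treats rate zero.

\subsection{Small Jitter and Bounded Clock Drift ($\gamma<\infty$)}
\label{sec:ach}

Fix a large integer $D$. A code for a given jitter also works for any smaller jitter, so we take $h=D^{-5/2}$. Put $\alpha=D^{-1/2}$ and $M=kD$, and construct a code with $k$ pulses as follows:
\begin{enumerate}
\item Divide the frame into $k$ groups of $D$ bins. Each codeword $x_m$ has one pulse $p$ in each group, in a bin chosen uniformly and independently.
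\item For each $\tau\in\{1,\xi,\xi^2,\ldots\}\cap[1,\gamma]$, let $\mathcal K_\tau$ be the set of Lipschitz functions with $\phi(0)=0$ and $\tau\le\phi'\le\xi^2\tau$, continued with slope $\tau$ outside $[0,M]$. Every clock belongs to one of these classes.
\item Let $\mathcal N_\tau$ be a smallest subset of $\mathcal K_\tau$ that approximates every member of $\mathcal K_\tau$ uniformly to within $\alpha\tau$.
\end{enumerate}

The receiver first computes the rough estimate
\[
\hat\tau=\frac{\int_0^{\gamma\xi M}Y}{k\int p}.
\]
It then outputs the message $m$ that maximizes $\langle U_\psi x_m,Y\rangle$ over all $\psi\in\mathcal N_{\tilde\tau}$ with $\hat\tau/2\le\tilde\tau\le2\hat\tau$. Here
\[
U_\psi x=\big(x/\sqrt{\psi'}\,\big)\circ\psi^{-1}
\]
is a warped copy of $x$ with the same norm as $x$.

\begin{theorem}\label{thm:ach}
Let $D$ exceed an absolute constant, and let $\xi\le1+D^{-5/2}$, $\gamma<\infty$ and $\epsilon>0$. For all sufficiently large $k$ there is a $k$-pulse PPM code with parameters $(N,kD,k,\epsilon)$ and
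\[
\ln N\ge(1-C/D)\,k/2.
\]
\end{theorem}

For large $D$ the rate of this code is at least $1/(2D)$ bits per bin. Taking $D=\lfloor1/(h^{2/5}+2R)\rfloor$ therefore gives~\eqref{eq:upper}. Observe that each pulse has energy only $N_0/2$, so no single pulse can be detected reliably. The message and the clock are found together, and no pulse is set aside for synchronization.

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
We bound $|\mathcal N_\tau|$ by the usual covering of a Lipschitz class~\cite{kt}. For $\phi\in\mathcal K_\tau$, the function $g(t)=\phi(t)/\tau-t$ has slope in $[0,3h]$. Record $\lfloor2g/\alpha\rfloor$ at the multiples of $\alpha/(6h)$ in $[0,M]$. The record starts at zero and has increments $0$ or $1$, and two functions with the same record differ by at most $\alpha$. Hence
\begin{equation}
|\mathcal N_\tau|\le2^{6hM/\alpha}=2^{6k/D}.
\label{eq:net}
\end{equation}

Suppose that $x=x_m$ is sent with a clock $\phi\in\mathcal K_\tau$. The mean of $\hat\tau$ lies in $[\tau,\xi^2\tau]$, and its variance tends to zero as $k\to\infty$. So with probability tending to one, uniformly in $x$ and $\phi$, the decoder searches the class $\tau$, and searches only classes with $\tau/4\le\tilde\tau\le4\tau$.

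Let $\psi\in\mathcal N_\tau$ approximate $\phi$, and put $\chi=\phi^{-1}\circ\psi$. Then $|\chi(t)-t|\le\alpha$ and $\chi'\le\xi^2$. By the Cauchy--Schwarz inequality,
\[
|x(\chi(t))-x(t)|^2\le\alpha\int_{t-\alpha}^{t+\alpha}x'(u)^2\,du.
\]
Since $\|x'\|^2=\pi^2k$, this gives $\|x\circ\chi-x\|^2\le2\pi^2k/D$. Also $\|x\circ\chi\|^2\ge k/\xi^2\ge(1-2h)k$. As $x\ge0$, we obtain
\begin{align*}
\langle U_\psi x,s\rangle&=\int\sqrt{\psi'}\;x\cdot(x\circ\chi)
\ge\sqrt\tau\,\langle x,x\circ\chi\rangle\\
&\ge\sqrt\tau\,k(1-h-\pi^2/D)\ge\sqrt\tau\,k(1-11/D).
\end{align*}
The noise in this correlation has variance $k$. Thus the true message scores more than $\sqrt\tau\,k(1-12/D)$ with probability tending to one, again uniformly.

Now consider a message $m'\ne m$ and some $\tilde\psi\in\mathcal N_{\tilde\tau}$ with $\tau/4\le\tilde\tau\le4\tau$. Let $\Gamma$ be the set of points within distance $\tau$ of $\psi(\operatorname{supp}x)$. It is a union of $k$ intervals of length at most $4\tau$, and $0\le s\le\sqrt2\cdot1_\Gamma$. Call a bin \emph{exposed} if its image under $\tilde\psi$ meets $\Gamma$. These images have length at least $\tau/4$, so at most $18k$ bins are exposed.

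Let $X$ be the number of pulses of $x_{m'}$ in exposed bins. Since $\tilde\psi'\le8\tau$ and $\int p\le1$, each of them contributes at most $4\sqrt\tau$ to $\langle U_{\tilde\psi}x_{m'},s\rangle$. The other pulses contribute nothing. Therefore
\begin{equation}
\tau^{-1/2}\langle U_{\tilde\psi}x_{m'},Y\rangle
\le4X+\tau^{-1/2}\langle U_{\tilde\psi}x_{m'},W\rangle.
\label{eq:false}
\end{equation}
Given $x$, the variable $X$ is a sum of independent indicators with mean at most $18k/D$, so $\mathbb Ee^{4X}\le e^{Ck/D}$. Given the codebook, the last term of~\eqref{eq:false} is a centered Gaussian of variance at most $k$. By the Chernoff bound, the right side of~\eqref{eq:false} reaches $k(1-12/D)$ with probability at most $e^{-k/2+Ck/D}$.

This event depends on $\phi$ only through $(\tau,\psi)$. The number of classes does not depend on $k$. By~\eqref{eq:net}, the union of these events over $m',\tau,\tilde\tau,\psi,\tilde\psi$ has vanishing probability when $\ln N\le(1-C/D)k/2$ for a suitable $C$. Hence the error probability of each message, maximized over clocks and then averaged over codebooks, tends to zero. We choose a good codebook and discard the worse half of its messages.
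\end{proof}

\subsection{Jitter ($\xi>1$) and No Clock Drift ($\gamma=1$)}
\label{sec:conv}

A converse for $\gamma=1$ holds for every $\gamma$. We prove it for one particular random clock. Let $0<h\le1$, let $K$ be a large absolute constant to be chosen below, and set
\begin{equation}
E_0=(K/h)^{2/5}.
\label{eq:quantum}
\end{equation}
We take $K$ large enough that $E_0>64$. In this section the constants $C$ do not depend on $K$. Given a waveform $x$, construct the clock $\Phi$ as follows:
\begin{enumerate}
\item Starting from time zero, end a \emph{segment} as soon as $x$ has spent another $2E_0$ of energy. This gives complete segments $I_0,\ldots,I_n$, where $n+1=\lfloor\|x\|^2/(2E_0)\rfloor$, and a remainder $I_{n+1}$.
\item Draw $Z_0,Z_1,\ldots$ independently and uniformly from $[1,\xi]$, and let $\Phi'=Z_i$ on $I_i$.
\end{enumerate}
This clock is causal and has no knowledge of the code. Its period is simply redrawn whenever a fixed amount of energy has been radiated.

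\begin{theorem}\label{thm:conv}
There are absolute constants $K,h_0,c,C>0$ with the following property. Let $0<h\le h_0$ and $M,E\ge2$. If $N$ waveforms satisfying~\eqref{eq:constraints} can be decoded under the clock $\Phi$ with average error probability at most $1-\eta$, where $0<\eta\le1$, then
\[
\ln N\le\big(1-ch^{2/5}\big)\frac E2+C\ln(ME)+C\sqrt{E/\eta}.
\]
\end{theorem}

An $(N,M,E,\epsilon)$ code meets the hypothesis with $\eta=1-\epsilon$ and with $\min\{h,h_0\}$ in place of $h$. If $E=O(\ln N)$, $\ln M=o(\ln N)$ and $\epsilon$ is bounded away from one, the last two terms are $o(\ln N)$. This gives~\eqref{eq:lower} for $h>0$, and the case $h=0$ is the Shannon limit. It also shows that~\eqref{eq:lower} is a strong converse, valid for all subexponential frames.

The proof needs four lemmas. The first relates two properties of a piece of signal: the dimension needed to represent it, and its sensitivity to shifts.

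Let $f\in L^2(I)$ for an interval $I$. Let $J$ be a subinterval at the left end of $I$, of length $\ell\le|I|/2$, with $\mathcal E=\int_Jf^2>0$. The function
\[
\omega(t)=\|f(\cdot+t)-f\|_{L^2(J)},\qquad0\le t\le\ell,
\]
is continuous and vanishes at zero. Define the \emph{coherence time} $\rho$ as the least $t$ with $\omega(t)=\sqrt{\mathcal E}/10$, and put $\rho=\ell$ if there is none. If $J$ is at the right end of $I$ we use the mirror image of this definition, and the next lemma holds by symmetry.

\begin{lemma}\label{lem:local}
(a) Take any uniform grid of mesh $\Delta\le\rho/100$. The projection of $f$ onto the span of the indicators of the cells contained in $J$ has energy at least $\mathcal E/2$.

(b) If $\rho<\ell$, then for every $g\in L^2(\mathbb R)$ the set
\[
A=\{u:\|g(\cdot+u)-f\|_{L^2(I)}\le4\}
\]
meets every interval of length $w$ in measure at most $90(w+\rho)/\sqrt{\mathcal E}$.
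\end{lemma}

\begin{proof}
(a) Starting from either end of $J$, lay out $100$ adjacent intervals of length $\Delta$ inside $J$. On one of them $f$ has norm at most $\sqrt{\mathcal E}/10$. Since $\omega\le\sqrt{\mathcal E}/10$ on $[0,\rho]$, the norm on the outermost one is at most $\sqrt{\mathcal E}/5$. So the cells contained in $J$ carry energy at least $23\mathcal E/25$. Replacing $f$ by its mean on each of these cells loses
\[
\sum_{\text{cells}}\frac1\Delta\iint_{t<t'}\big(f(t')-f(t)\big)^2
\le\frac1\Delta\int_0^\Delta\omega^2\le\frac{\mathcal E}{100}.
\]

(b) For each integer $0\le j\le\sqrt{\mathcal E}/90$, choose $t_j\in[0,\rho]$ with $\omega(t_j)=9j$. We have $J+t_j\subseteq I$. So if $u\in A+t_j$, the triangle inequality shows that $\|g(\cdot+u)-f\|_{L^2(J)}$ is within $4$ of $9j$. Hence the sets $A+t_j$ are disjoint. The part of $A$ in an interval of length $w$ thus has at least $\sqrt{\mathcal E}/90$ disjoint translates in an interval of length $w+\rho$.
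\end{proof}

We apply this to the complete segments of $x$. Put $L_i=|I_i|$. Split $I_i$ into two intervals of energy $E_0$, and call the shorter one the \emph{core} $J_i$. Let $\ell_i$ be its length and $\rho_i$ its coherence time, and define
\[
b_i=E_0\sqrt{\rho_i/\ell_i}.
\]
This is the energy of the core divided by the square root of its effective dimension, the quantity that governs energy detection~\cite{is}. The peak constraint gives
\begin{equation}
1/E\le\ell_i\le L_i\le M.
\label{eq:range}
\end{equation}
The clock multiplies the length, the energy and the coherence time of the core by the same factor $Z_i\in[1,2]$.

\begin{lemma}\label{lem:fit}
Fix $g\in L^2(\mathbb R)$, a point $z$, an index $i$ and the value of $Z_i$. Move the stretched $i$-th segment of $x$ to $[u,u+Z_iL_i]$. Say that it \emph{fits} if it is within distance $4$ of $g$ in $L^2$ of this interval, and its core contains $z$. If $u$ is uniform on an interval of length $h\kappa\ell_i$, where $\kappa>0$, then it fits with probability at most
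\[
\theta_i(\kappa)=\min\big\{1,\ 180(1+b_i)^3(K\kappa)^{-1/6}\big\}.
\]
\end{lemma}

\begin{proof}
We may assume $K\kappa\ge1$. By~\eqref{eq:quantum}, the core contains $z$ with probability at most
\[
\frac2{h\kappa}=\frac{2E_0^{5/2}}{K\kappa}.
\]
This is enough if $E_0^3\le K\kappa$. It is also enough if $\rho_i=\ell_i$, since then $b_i=E_0$. In the remaining case, Lemma~\ref{lem:local}(b) bounds the probability by
\[
\frac{90}{\sqrt{E_0}}\Big(1+\frac{2\rho_i}{h\kappa\ell_i}\Big)
=\frac{90}{\sqrt{E_0}}+\frac{180\,b_i^2}{K\kappa},
\]
and $E_0^{-1/2}<(K\kappa)^{-1/6}$.
\end{proof}

We can now state the dichotomy. Call $S\subseteq\{1,\ldots,n\}$ \emph{large} if $|S|\ge n/2$. A \emph{pair} of $S$ consists of two consecutive elements $i<j$ of $S$. For each pair define
\[
\kappa_{ij}^+=\max_{i\le\nu<j}\frac{L_\nu}{\ell_j},\qquad
\kappa_{ij}^-=\max_{i<\nu\le j}\frac{L_\nu}{\ell_i},
\]
and $\kappa_{ij}=\max\{\kappa_{ij}^+,\kappa_{ij}^-\}$. These definitions imply
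\begin{equation}
\kappa_{ij}^{-1}\le\frac{\ell_i}{\ell_j}\le\kappa_{ij},\qquad
L_\nu\le\kappa_{ij}^2\ell_j\quad(i\le\nu\le j).
\label{eq:geometry}
\end{equation}
In particular $\kappa_{ij}\ge1$. Put
\[
\Lambda(S)=\sum_{\text{pairs}}\ln(K\kappa_{ij}),\qquad
B(S)=\sum_{i\in S}\ln(1+b_i).
\]
If $n\ge4$ and $S$ is large, then
\begin{equation}
\Lambda(S)\ge(|S|-1)\ln K\ge\tfrac n4\ln K.
\label{eq:Lambda}
\end{equation}
We call $x$ \emph{visible} if $n\ge4$ and some large $S$ has $B(S)>\Lambda(S)/72$.

The point of this definition is that $\Lambda(S)$ plays two roles. It bounds the cost of describing where the cores in $S$ lie, and it measures how widely the clock scatters them. Bursts that are hard to locate are therefore also badly scattered.

\begin{lemma}\label{lem:scatter}
Let $K$ be sufficiently large. Suppose that $x$ is not visible, and let $s,\tilde s$ be independent copies of $x\circ\Phi^{-1}$. Then
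\[
\mathbb Ee^{-\|s-\tilde s\|^2/8}\le6ME\,e^{-n}.
\]
\end{lemma}

\begin{proof}
For $n<4$ the right side exceeds one, so let $n\ge4$. Fix $\tilde s$. Its energy is at most $4E_0(n+2)\le6E_0n$. Place a \emph{mark} at each time when its cumulative energy first reaches a positive multiple of $E_0/4$. There are at most $24n$ marks.

Call $i\in\{1,\ldots,n\}$ \emph{aligned} if $\|s-\tilde s\|_{L^2(\Phi(I_i))}\le4$, where $\Phi$ is the clock of $s$. If fewer than $n/2$ indices are aligned, then $\|s-\tilde s\|^2\ge8n$. It therefore suffices to show that the aligned indices form a large set with probability at most $ME\,e^{-n}$.

If $i$ is aligned, then $\tilde s$ has norm at least $\sqrt{E_0}-4>\sqrt{E_0}/2$ on $\Phi(J_i)$. So the interior of $\Phi(J_i)$ contains a mark. These marks increase with $i$, so there are at most $2^{25n}$ choices of a large set $S$ together with its marks. Fix one choice. Let $\mathcal A$ be the event that every segment in $S$ fits, in the sense of Lemma~\ref{lem:fit}, with $g=\tilde s$ and with its own mark as $z$. Whether segment $i$ fits depends only on $Z_i$ and on its starting time
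\[
u_i=\sum_{\nu<i}Z_\nu L_\nu.
\]

Number the pairs of $S$ from left to right, and divide them into an odd and an even class. Within a class, the index ranges $[i,j]$ are disjoint. For each pair $(i,j)$ in one class, select an index $\nu\in[i,j)$ with the largest $L_\nu$. Condition on all the unselected variables, which include these $Z_j$, and reveal the selected ones from left to right. The time $u_j$ does not depend on the later selected variables. Given the earlier ones, it is uniform on an interval of length $h\kappa_{ij}^+\ell_j$. By Lemma~\ref{lem:fit},
\begin{equation}
\Pr(\mathcal A)\le\prod_{\text{class}}\theta_j(\kappa_{ij}^+).
\label{eq:forward}
\end{equation}

We next run this argument backwards in time. Put $L=L_0+\cdots+L_n$. Given $Z_1,\ldots,Z_n$, the time $u_{n+1}$ lies in $[L,\xi L]$ and has density at most $1/(hL_0)$. So the law of $(u_{n+1},Z_1,\ldots,Z_n)$ is at most $L/L_0\le ME$ times the law under which $u_{n+1}$ is uniform on $[L,\xi L]$ and independent of the rest. Under the latter law, condition on $u_{n+1}$ and write
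\[
u_i=u_{n+1}-\sum_{\nu=i}^nZ_\nu L_\nu.
\]
Selecting the longest segment in each range $(i,j]$, and revealing from right to left, gives
\begin{equation}
\Pr(\mathcal A)\le ME\prod_{\text{class}}\theta_i(\kappa_{ij}^-).
\label{eq:backward}
\end{equation}

Multiply~\eqref{eq:forward} and~\eqref{eq:backward} over both classes. Each pair contributes at most $180(1+b_i)^3(1+b_j)^3(K\kappa_{ij})^{-1/6}$, and each index lies in at most two pairs. Since $x$ is not visible, \eqref{eq:Lambda} gives
\begin{align*}
\Pr(\mathcal A)^4&\le(ME)^2\,180^n\,e^{6B(S)-\Lambda(S)/6}\\
&\le(ME)^2\big(180K^{-1/48}\big)^n.
\end{align*}
For large $K$ it follows that $2^{25n}\Pr(\mathcal A)\le ME\,e^{-n}$.
\end{proof}

A visible waveform can be told apart from noise by a receiver that does not know the codebook. The next lemma makes this quantitative.

\begin{lemma}\label{lem:visible}
Let $K$ be sufficiently large. There is a measure $Q$ on channel outputs, of total mass at most one and not depending on $x$, with the following property. If $x$ is visible, $s$ is any realization of $x\circ\Phi^{-1}$, and $P_s(\mathcal F)\ge\eta/2$, then
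\[
-\ln Q(\mathcal F)\le\tfrac12\|s\|^2-n+C\ln(ME)+C\sqrt{E/\eta}.
\]
\end{lemma}

\begin{proof}
Fix a large $S$ with $B>\Lambda/72$, where $B=B(S)$ and $\Lambda=\Lambda(S)$. By~\eqref{eq:Lambda},
\begin{equation}
n\le288B/\ln K.
\label{eq:nB}
\end{equation}
We first build a Gaussian measure adapted to $s$, and then mix all such measures.

For $i\in S$, choose the integer $v_i$ with $2\ell_i\le2^{v_i}<4\ell_i$, and put $a_i=\lfloor2^{-v_i}\inf\Phi(J_i)\rfloor$. The window $[a_i2^{v_i},(a_i+2)2^{v_i}]$ contains $\Phi(J_i)$. Divide it into $d_i$ equal cells, where $d_i$ is the power of two in $[800\ell_i/\rho_i,1600\ell_i/\rho_i)$. The cells have length at most $\rho_i/100$. Let $V_i$ be the span of their indicators. Put $\sigma_i=1/(4\sqrt{d_i})$ if $d_i<E_0^2$, and $\sigma_i=0$ otherwise. In the second case $b_i\le40$, so in both cases
\begin{equation}
E_0\sigma_i\ge b_i/160-1/4.
\label{eq:sigma}
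\end{equation}

The windows may overlap. To deal with this, let $\Pi_t$ be the orthogonal projection onto the sum of the spaces $V_i$ with $\sigma_i>t$, and define
\[
H=\int_0^{1/4}\Pi_t\,dt.
\]
This operator has finite rank, and its eigenvalues lie in $[0,1/4]$. The cores are disjoint, so Lemma~\ref{lem:local}(a) gives $\|\Pi_ts\|^2\ge\frac12E_0\,|\{i:\sigma_i>t\}|$. The projections are nested. Hence
\begin{align}
\langle s,Hs\rangle&\ge\tfrac12E_0\sum_{i\in S}\sigma_i,\label{eq:gain}\\
\tr H^2&=\int_0^{1/4}2t\tr\Pi_t\,dt\le\sum_{i\in S}\sigma_i^2d_i\le\frac n{16}.\label{eq:trace}
\end{align}

Define a probability measure $Q_H$ by
\[
\frac{dQ_H}{dP_0}=\det(1-H)^{1/2}\exp\big(\tfrac12\langle Y,HY\rangle\big).
\]
When $Y=s+W$, the logarithm of $dP_s/dQ_H$ equals
\begin{multline*}
\tfrac12\|s\|^2-\tfrac12\langle s,Hs\rangle+\langle(1-H)s,W\rangle\\
-\tfrac12\langle W,HW\rangle-\tfrac12\ln\det(1-H).
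\end{multline*}
Its variance is at most $\|s\|^2+\frac12\tr H^2\le3E$. We have $-\lambda-\ln(1-\lambda)\le\lambda^2$ on $[0,1/4]$, so by \eqref{eq:sigma}--\eqref{eq:trace} its mean is at most
\[
\mu=\tfrac12\|s\|^2-\tfrac1{640}\sum_{i\in S}b_i+n.
\]
By Chebyshev's inequality it exceeds $\mu+\sqrt{12E/\eta}$ with probability at most $\eta/4$. Therefore
\begin{equation}
Q_H(\mathcal F)\ge\tfrac\eta4\exp\big(-\mu-\sqrt{12E/\eta}\,\big).
\label{eq:QH}
\end{equation}

It remains to pay for the description of $H$. Put
\[
q_i=\max\{0,\lceil\log_2(E_0^2/d_i)\rceil\}\le1+2\log_2(1+b_i).
\]
If $q_i=0$ then $\sigma_i=0$, and otherwise $q_i$ determines $d_i$. So $H$ is determined by the following string of integers: first $|S|$; then $v_i,a_i,q_i$ for the least $i\in S$; and then, for each pair $(i,j)$,
\[
v_j-v_i,\qquad a_j-\lfloor2^{v_i-v_j}a_i\rfloor,\qquad q_j.
\]
Give a string $(z_1,z_2,\ldots)$ the weight $\prod_\nu\frac13(1+|z_\nu|)^{-2}$. The first entry fixes the length, and $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, so the weights sum to at most one. Let $Q$ be the weighted sum of the measures $Q_H$ over all strings that can arise.

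By~\eqref{eq:range}, the entries $v_i,a_i$ of the least element are at most $CME$ in absolute value. For a pair $(i,j)$, \eqref{eq:geometry} gives $|v_j-v_i|\le1+\log_2\kappa_{ij}$ and
\begin{align*}
0\le a_j-\lfloor2^{v_i-v_j}a_i\rfloor
&\le1+2^{-v_j}\Big(2^{v_i}+2\sum_{\nu=i}^jL_\nu\Big)\\
&\le5(j-i)\kappa_{ij}^2.
\end{align*}
Moreover, $\sum_{\text{pairs}}\ln(j-i)\le n$. So the weight of our string is at least $\exp(-C(n+\Lambda+B+\ln(ME)))$. Combining this with \eqref{eq:nB}, \eqref{eq:QH} and $\Lambda<72B$, we get
\begin{multline*}
-\ln Q(\mathcal F)\le\tfrac12\|s\|^2-n+\Big(CB-\tfrac1{640}\sum_{i\in S}b_i\Big)\\
+C\ln(ME)+C\sqrt{E/\eta}.
\end{multline*}
Finally, Jensen's inequality and~\eqref{eq:nB} give
\[
\sum_{i\in S}b_i\ge|S|\big(e^{B/|S|}-1\big)\ge\frac{B^2}{2n}\ge\frac{B\ln K}{576}.
\]
For large $K$ the term in parentheses is therefore negative.
\end{proof}

We conclude by comparing the decoding regions with an auxiliary output measure, in the manner of~\cite{ppv}.

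\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Fix $K$ so that Lemmas~\ref{lem:scatter} and~\ref{lem:visible} hold. At least $\eta N/2$ messages are decoded correctly with probability at least $\eta/2$. Let $x$ be the waveform of one of them, and $\mathcal F$ its decoding region. We claim that
\begin{multline}
-\ln(P_0+Q)(\mathcal F)\le\tfrac\xi2\|x\|^2-n\\
+C\ln(ME)+C\sqrt{E/\eta}.
\label{eq:claim}
\end{multline}
Every realization of $s=x\circ\Phi^{-1}$ has $\|s\|^2\le\xi\|x\|^2\le2E$, and some realization has $P_s(\mathcal F)\ge\eta/2$. If $x$ is visible, the claim follows from Lemma~\ref{lem:visible}.

Otherwise, put $\lambda=\frac\xi2\|x\|^2+\sqrt{8E/\eta}$. Under $P_s$, the variable $\ln G_s$ has mean $\frac12\|s\|^2$ and variance $\|s\|^2$, so it exceeds $\lambda$ with probability at most $\eta/4$. Averaging over $s$, we find
\begin{align*}
\frac\eta4&\le\mathbb E\int_{\mathcal F}G_s1_{\{G_s\le e^\lambda\}}\,dP_0
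\le e^{\lambda/2}\int_{\mathcal F}\mathbb E\sqrt{G_s}\,dP_0\\
&\le\Big(e^\lambda P_0(\mathcal F)\,\mathbb Ee^{-\|s-\tilde s\|^2/8}\Big)^{1/2}.
\end{align*}
The last step uses the Cauchy--Schwarz inequality and the identity $\int\sqrt{G_sG_{\tilde s}}\,dP_0=e^{-\|s-\tilde s\|^2/8}$. Lemma~\ref{lem:scatter} now gives~\eqref{eq:claim}.

By~\eqref{eq:quantum}, we can choose $h_0\le1$ so that $h\le h_0$ implies $h\le1/(2E_0)$. Since $n\ge\|x\|^2/(2E_0)-2$,
\[
\tfrac\xi2\|x\|^2-n\le\Big(1-\frac1{2E_0}\Big)\frac E2+2.
\]
The decoding regions are disjoint, and $P_0+Q$ has total mass at most two. Summing the lower bound~\eqref{eq:claim} on their measures proves the theorem, with $c=\frac12K^{-2/5}$.
\end{proof}

\subsection{Jitter ($\xi>1$) and Bounded Clock Drift ($\gamma<\infty$) with Long Frames}
\label{sec:long}

By Theorem~\ref{thm:conv}, a code can come close to the Shannon limit only if its frame is exponentially long in the number of bits. Such frames are also sufficient. We use the idea of Huang, Niesen and Gupta~\cite{hng} of letting pulses and guard spaces grow along the frame, and add an outer code.

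\begin{theorem}\label{thm:long}
Let $\xi,\gamma<\infty$ and $\delta>0$. There is a sequence of codes with $N\to\infty$, $\epsilon\to0$,
\[
\frac E{N_0\log_2N}\le(1+\delta)\ln2,
\]
and $\ln M=O(\ln N)$. The implied constant depends on $\xi$, $\gamma$ and $\delta$.
\end{theorem}

\begin{proof}
Take $\lambda>1+\ln(\gamma\xi)$. For $j\ge0$, let $p_j(t)=(\lambda t)^{-1/2}$ on $[e^{2j\lambda},e^{(2j+1)\lambda}]$, and zero elsewhere. These functions are orthonormal. Every clock has $t\le\phi(t)\le\gamma\xi t$. Hence $p_j\circ\phi^{-1}$ is orthogonal to $p_i$ for $i\ne j$, and is at least $p_j$ on $[\gamma\xi e^{2j\lambda},e^{(2j+1)\lambda}]$. It follows that
\[
\langle p_j\circ\phi^{-1},p_j\rangle\ge1-\ln(\gamma\xi)/\lambda.
\]

Group the indices into blocks of size $q$. In each block send one $p_j$ with energy $(2+\delta)\ln q$, and let the receiver choose the index with the largest $\langle p_j,Y\rangle$. For large $\lambda$, the correct index has mean at least $\sqrt{(2+\delta/2)\ln q}$, while the others give independent standard Gaussians. So the error probability in a block tends to zero as $q\to\infty$, uniformly in the clock.

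For a given message and clock, errors in different blocks are independent. For a large fixed $q$, a $q$-ary Gilbert--Varshamov code of rate as close to one as we wish corrects them with probability tending to one. The energy per bit is $(1+\delta/2)N_0\ln2$ divided by this rate. Both $\ln M$ and $\ln N$ grow linearly with the number of blocks.
\end{proof}

For a memoryless channel with a free input symbol, the capacity per unit cost is approached at positive rates~\cite{verdu90}. Theorems~\ref{thm:main} and~\ref{thm:long} show that this fails as soon as $\xi>1$.

\section{Conclusion}

We studied crystal-free communication in white Gaussian noise, and found that the two clock imperfections have different effects on energy. Bounded drift has no asymptotic cost. Worst-case jitter of small relative size $h$ raises the minimum energy per bit by a fraction of order $h^{2/5}$, however small the positive rate. Multi-pulse PPM attains this order, and no waveform satisfying~\eqref{eq:constraints} improves on it unless the frame is exponentially long.

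Our constants are not optimized, and the one in the converse is far too small to give a useful figure in decibels. The sharp constant remains open, as does the behavior for large $\xi$. The converse also uses a clock that can hold a frequency offset for arbitrarily long times, as the model of~\cite{yeung,soa} permits. It would be interesting to find the corresponding law for stochastic oscillator models, in particular for flicker frequency noise.

\end{document}
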